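# Echo Features and the Sharp Limit of Gaussian Feature Learning in Quadratic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourth moments of the inputs can reorganize the features of a quadratic network when the task is lined up with the data. We ask whether they matter for a typical task, meaning a teacher in a uniformly random orientation. We treat every whitened input distribution with bounded kurtosis and concentrated norm, with arbitrary dependence between coordinates. In high dimension the fourth moments act on the early dynamics through one mechanism. Each teacher feature casts *echoes*, directions nearly orthogonal to the teacher that grow at fixed fractions of that feature's rate. The largest fraction $\gamma\in[0,1]$ depends on the data alone. For a student of width $k$, teacher eigenvalues $\lambda_i$ and initialization scale $d^{-\beta}$, we prove a sharp transition at
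$$\gamma_c=\max\{\lambda_k/\lambda_1,\ 1/(1+\beta)\}.$$
Below $\gamma_c$, the learned subspace and the learned function follow the Gaussian solution uniformly over all time. Above $\gamma_c$, the network silently acquires an echo. At standard initialization, the Gaussian solution therefore holds whenever $\gamma<1$, including for data whose loss has spurious minima.

## 1 Introduction

What a network learns depends on the task, on the data, and on how the two are positioned relative to each other. Solvable models usually line them up, so that the directions preferred by the task are also special directions of the data. It is then hard to tell whether an effect belongs to the data or to the alignment.

Anonymous (2026) follow the features of a quadratic network through formation, expression and reorganization. For isotropic Gaussian inputs they solve the motion of the learned subspace exactly and find that it does not depend on the initialization scale. They also show that fourth-moment feedback vanishes on *every* subspace only when the fourth moments are spherical. Their example of reorganization by kurtosis, however, places a heavy tail exactly on a teacher axis. This suggests a question. If we fix the data and orient the task at random, when do non-Gaussian statistics still change what is learned? We obtain three results.

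- We compute the early feature hierarchy for a typical task. It consists of the teacher features and their images under the leading eigenmatrices of the fourth cumulant, which we call echoes (Section 3).
- We find the sharp boundary for the Gaussian solution. Below it, the solution holds through every plateau and for all later times. Above it, the student forms a feature that the teacher does not contain (Section 4).
- We show that independent coordinates and log-concave inputs always lie below the boundary, while a mixture of two Gaussians can lie on either side. For such a mixture, shrinking the initialization changes which features form (Section 4.2).

## 2 Model and typical tasks

We use the model of Anonymous (2026) with whitened inputs. The student is $f_W(x)=x^\top Mx-\operatorname{tr}M$, where $M=WW^\top$ and $W\in\mathbb R^{d\times k}$. The teacher has the same form with $M_\star=\sum_{i\le r}\lambda_iv_iv_i^\top$. Let $K$ be the fourth cumulant tensor of $x$, and put $(K_A)_{ij}=\sum_{a,b}K_{ijab}A_{ab}$. After a constant rescaling of time, gradient flow on $\mathcal L=\frac12\mathbb E(f_W-f_\star)^2$ is
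$$\dot W=(M_\star-M+J_t)W,\qquad J_t=\tfrac12K_{M_\star-M(t)}. \tag{1}$$
Near zero weights the growth matrix is $H_\star=M_\star+\frac12K_{M_\star}$. We write $P(t)$ for the projector onto the range of $W(t)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the operator norm.

We let $d\to\infty$ with $k\le r$ and $\lambda_1>\dots>\lambda_r>0$ fixed. The input has mean zero and, for a constant $\kappa$ and all unit vectors $u$, satisfies
$$\mathbb E\,xx^\top=I,\qquad \mathbb E(u^\top x)^4\le\kappa,\qquad \operatorname{Var}|x|^2\le\kappa d. \tag{2}$$
The last condition is automatic for normalized inputs. It excludes a random overall scale, which already changes the speed of learning for spherical data.

A *typical task* has a uniformly random orthonormal frame $v_1,\dots,v_r$. The student starts at $W(0)=\sqrt\varepsilon\,U_0$, where $U_0$ is an independent uniform orthonormal frame and $\varepsilon=\varepsilon_0d^{-\beta}$ for fixed $\varepsilon_0>0$ and $\beta\ge0$. Standard initialization is $\beta=0$. We write $P^G$ and $M^G$ for the Gaussian trajectory ($K=0$) with the same teacher and initial weights.

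## 3 Teacher features cast echoes

The map $A\mapsto K_A$ is self-adjoint on symmetric matrices. Diagonalize it as
$$K=\sum_\alpha\gamma_\alpha B_\alpha\otimes B_\alpha,\qquad \operatorname{tr}(B_\alpha B_{\alpha'})=d\,\delta_{\alpha\alpha'},\qquad\gamma_1\ge\gamma_2\ge\cdots .$$
Only boundedly many $\gamma_\alpha$ exceed a fixed threshold $\eta^2$. For a typical task, these determine the growth matrix in operator norm (Theorem A.2):
$$H_\star=\sum_i\lambda_iv_iv_i^\top+\sum_{\gamma_\alpha>\eta^2}\sum_i\gamma_\alpha\lambda_i\,(B_\alpha v_i)(B_\alpha v_i)^\top+O(\eta). \tag{3}$$
The vectors $v_i$ and $B_\alpha v_i$ are asymptotically orthonormal. Feature $v_i$ thus keeps its Gaussian growth rate $\lambda_i$, and it is accompanied by echoes $B_\alpha v_i$ with rates $\gamma_\alpha\lambda_i$.

Since $\operatorname{Var}(x^\top Ax)=2|A|^2+\langle A,K_A\rangle$, the strongest echo is measured by
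$$\gamma=\lim_{d\to\infty}\gamma_1=\lim_{d\to\infty}\max_{A=A^\top}\frac{\operatorname{Var}(x^\top Ax)}{d\,|A|^2}.$$
We assume that this limit exists, as it always does along a subsequence. It lies in $[0,1]$, because $\operatorname{Var}(x^\top Ax)\le\mathbb E|x|^2|Ax|^2\le(d+\kappa\sqrt d)|A|^2$. If $|x|^2=d$, the ratio equals one precisely when $A$ is traceless and $x$ is almost surely an eigenvector of $A$. The extreme case is therefore data that split between orthogonal subspaces.

Every value of $\gamma$ occurs. Take $B=\operatorname{diag}(I_{d/2},-I_{d/2})$ and
$$x\sim\tfrac12\mathcal N(0,I+\sqrt\gamma B)+\tfrac12\mathcal N(0,I-\sqrt\gamma B). \tag{4}$$
Then (2) holds and $K_A=\gamma(\operatorname{tr}(AB)B+2BAB)$. Each feature $v_i$ has the single echo $Bv_i$.

## 4 A sharp boundary for the Gaussian solution

Our main result (Theorem B.1) concerns the threshold
$$\gamma_c=\max\Big\{\frac{\lambda_k}{\lambda_1},\ \frac1{1+\beta}\Big\}. \tag{5}$$
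If $\gamma<\gamma_c$, then in probability
$$\sup_{t\ge0}\big(\|P(t)-P^G(t)\|+\|M(t)-M^G(t)\|\big)\longrightarrow0. \tag{6}$$
No shift or rescaling of time is needed. If $\gamma>\gamma_c$, then while the output is still negligible, the student subspace comes to contain a direction asymptotically orthogonal to both the teacher and the initial weights. The distance $\|P-P^G\|$ then approaches its largest possible value, one.

### 4.1 An echo must win two races

The threshold has a simple interpretation. To enter a subspace of dimension $k$, the strongest echo must grow faster than feature $k$, which requires $\gamma\lambda_1>\lambda_k$. It must also emerge before its source is fitted, because the residual drives its growth. Feature 1 is expressed at time $(1+\beta)\log d/(2\lambda_1)$. By then its echo has been amplified by $d^{\gamma(1+\beta)/2}$, which overcomes an initial overlap of order $d^{-1/2}$ only if $\gamma(1+\beta)>1$.

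### 4.2 Which data change what is learned

**Coordinate kurtosis has no effect on a typical task.** For independent coordinates, $K$ has bounded eigenvalues, so $\gamma=0$. Isotropic log-concave laws also have $\gamma=0$, because their Poincaré constant is $O(\log d)$ (Klartag, 2023). They satisfy (2) by the thin-shell bound $\operatorname{Var}|x|^2=O(d)$ (Klartag & Lehec, 2025). In both cases (6) holds for every $\beta$.

**Standard initialization tolerates every $\gamma<1$.** If $\beta=0$, or if $k=1$, then $\gamma_c=1$. The endpoint cannot be included. In (4) with $\gamma=1$, the teachers $M_\star$ and $BM_\star B$ produce identical labels.

**Formation can depend on the initialization scale.** Suppose $\lambda_k/\lambda_1<\gamma<1$. The same data and task give the Gaussian sequence of subspaces when $\beta<1/\gamma-1$, and give an echo when $\beta>1/\gamma-1$.

**The landscape need not be Gaussian.** In (4), take $k=r=1$, $\lambda_1=1$ and a teacher $v$ with $v^\top Bv=0$. Then
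$$\mathcal L(w)=1+|w|^4-2(v^\top w)^2-2\gamma(v^\top Bw)^2+\tfrac32\gamma(w^\top Bw)^2 .$$
A second-order expansion shows that the echo $w=\sqrt\gamma Bv$ is a nondegenerate local minimum when $3\gamma^2+\gamma>1$. This minimum persists for a typical teacher, for which $v^\top Bv\to0$. By (6), the flow avoids it for every $\gamma<1$.

### 4.3 Successive features do not contaminate one another

The main difficulty is that the stages of learning overlap. When feature 1 is expressed, its echo can be polynomially larger than the weight along feature 2. A slight leak from the former into the latter would change the rest of training, and the data have no symmetry that forbids it.

We use a symmetry of the task. Reversing the sign of $v_i$ preserves both the teacher and the law of its frame. The unstable directions span a space of bounded dimension, so the trajectory is determined by a smooth curve in that space. Concentration of measure, applied uniformly over such curves, turns the symmetry in law into an approximate symmetry of a single trajectory (Lemma E.1). Comparing the trajectory with its reflection then isolates one feature at a time.

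## 5 Related work

**Quadratic networks.** The Gaussian flow is a solvable Riccati equation (Martin et al., 2024; Ben Arous et al., 2025). Anonymous (2026) derive its subspace dynamics and identify $H_\star$ as the early growth matrix for general data. We build on both results. Anisotropic covariance is known to bias spectral initialization and gradient descent in phase retrieval (Bousseyroux & Potters, 2024; Braun et al., 2026). Echoes arise after the covariance has been whitened.

**Universality of learning dynamics.** Bruna et al. (2023) study single neurons under spherical or nearly Gaussian inputs. Gheissari & Jagannath (2025) prove universality of SGD for mixtures of product measures, with a Gaussian equivalence that extends to flow times a small multiple of $\log d$. Young (2026) treats one neuron under product measures. Han (2025) proves long-time universality for single-index gradient descent, including randomly initialized phase retrieval, for designs with independent entries. These works allow other activations and sampling noise, which we do not. Our result allows arbitrary dependence between coordinates, covers several neurons through all their plateaus, and has a matching converse.

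**Random directions and cumulant spectra.** Most low-dimensional projections of high-dimensional data behave like Gaussian ones (Diaconis & Freedman, 1984; Hall & Li, 1993). Limited randomness also suffices for universality of a bounded number of message-passing steps (Dudeja et al., 2023). Our converse shows that training can find the exceptional directions. Cumulant eigenmatrices are standard in source separation (Cardoso & Souloumiac, 1993), and $1-\gamma$ is a population version of the spectral gap used in frame scaling (Kwok et al., 2021). Our reflected trajectory is inspired by the random-sign sequences of Chen et al. (2019), which rely on an exact symmetry of Gaussian data.

## 6 Conclusion

For a typical task, a single statistic of the data, compared with an explicit threshold, decides whether a quadratic network learns as it would on Gaussian inputs. When it does not, the departure begins with the silent formation of an echo. Our analysis is restricted to population flow with fixed $k\le r$ and leaves out the critical case $\gamma=\gamma_c$. Above the threshold we prove that an echo forms, but we do not determine when or whether it is later discarded.

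## A The echo formula

**Conventions.** Fix $\delta>0$. We work on finitely many events, each of probability at least $1-\delta$. Constants $C,c>0$ may depend on $\delta$ and the fixed parameters, but not on $d$ or $\eta$. We choose $\eta$ small after these constants and then take $d$ large. Put $L=\log d$. Every horizon $T$ is a fixed multiple of $L$, so a growth rate $C\eta$ costs a factor $d^{C\eta}$. This factor also absorbs powers of $L$ and constants that depend on $\eta$.

Extend $v_1,\dots,v_r$ by Gram–Schmidt on $U_0$ to a frame $V=[v_1,\dots,v_{r+k}]$. This frame is uniformly distributed, and its span $\mathcal V$ contains the Gaussian trajectory. Put $Q=I-VV^\top$, set $\lambda_i=0$ for $i>r$, and let $\Lambda=\operatorname{diag}(\lambda_i)$.

**Lemma A.1 (Size of the cumulant).** *For unit vectors $a,b,c,e$,*
$$|K(a,b,c,e)|\le C,\quad |K|\le Cd,\quad |K(a,\cdot,\cdot,\cdot)|\le Cd^{3/4},\quad\|K_I\|\le C\sqrt d,\quad|\operatorname{tr}K_I|\le Cd.$$
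*Moreover, $\sum_\alpha\gamma_\alpha^2\le C$, $\gamma_\alpha\ge-2/d$, $\gamma_\alpha\|B_\alpha\|^2\le\kappa$ and $\gamma_\alpha(\operatorname{tr}B_\alpha)^2\le\kappa d$.*

*Proof.* The Gaussian moment tensor obeys the first three bounds, so it suffices to prove them for $\mathbb Ex^{\otimes4}$. The first is Hölder's inequality. For an independent copy $x'$,
$$|\mathbb Ex^{\otimes4}|^2=\mathbb E(x^\top x')^4\le\kappa\,\mathbb E|x|^4\le\kappa^2d^2.$$
Hölder's inequality then gives
$$|\mathbb E(a^\top x)x^{\otimes3}|^2=\mathbb E(a^\top x)(a^\top x')(x^\top x')^3\le\kappa^2d^{3/2}.$$
The bounds on $K_I$ follow from $a^\top K_Ia=\operatorname{Cov}(|x|^2,(a^\top x)^2)-2$ and $\operatorname{tr}K_I=\operatorname{Var}|x|^2-2d$. Next, $d^2\sum\gamma_\alpha^2=|K|^2$. Finally, $\operatorname{Var}(x^\top Ax)=\sum_\alpha(\gamma_\alpha+2/d)\langle B_\alpha,A\rangle^2$, so every coefficient in this sum is nonnegative. Taking $A=aa^\top$ and $A=I$ gives the last two bounds. □

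**Theorem A.2 (Echo formula).** *Let $m\le C\eta^{-4}$ be the number of $\gamma_\alpha>\eta^2$. With probability at least $1-\delta$:*

*(a) $|K(a,b,c,e)|\le C/d$ and $|K(a,b,c,\cdot)|\le Cd^{-1/2}$ for all unit vectors in $\mathcal V$;*

*(b) the Gram matrix of $[V,B_1V,\dots,B_mV]$ is within $d^{-1/4}$ of the identity;*

*(c) $\|\frac12K_A-\sum_{\alpha\le m}\gamma_\alpha B_\alpha AB_\alpha\|\le C\eta\|A\|$ for every symmetric $A$ supported on $\mathcal V$.*

*Proof.* Realize $V$ by orthonormalizing independent $\mathcal N(0,I/d)$ vectors. This changes the basis by $I+O(d^{-1/2})$. By polarization and Markov's inequality, (a) and (c) reduce to moment bounds for one standard Gaussian vector $g$.

For (a), Wick's formula bounds the second moments of $K(g,g,g,g)$ and $K(g,g,g,\cdot)$ by $C(|K|^2+|K_I|^2+(\operatorname{tr}K_I)^2)\le Cd^2$. Dividing these quantities by $d^2$ and $d^{3/2}$ gives the claim.

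For (b), the norms $\|B_\alpha\|$ are bounded for fixed $\eta$, so each Gram entry has variance $O_\eta(1/d)$. Its mean is the corresponding entry of the identity or $\operatorname{tr}B_\alpha/d=O_\eta(d^{-1/2})$.

For (c), define
$$\tilde K_{ijab}=K_{ijab}-\sum_{\alpha\le m}\gamma_\alpha\big[(B_\alpha)_{ia}(B_\alpha)_{jb}+(B_\alpha)_{ib}(B_\alpha)_{ja}\big].$$
Then $\tilde K_A=K_A-2\sum_{\alpha\le m}\gamma_\alpha B_\alpha AB_\alpha$ and $|\tilde K|\le3|K|$. The tensor is symmetric in $i,j$ and in $a,b$. We bound its flattenings into matrices.

In the flattening $(ia|jb)$, the first subtracted term removes the eigenvalues of $K$ above $\eta^2d$. The second acts as $X\mapsto\sum\gamma_\alpha B_\alpha X^\top B_\alpha$, which has norm at most $m\kappa$. This flattening therefore has operator norm at most $2\eta^2d$.

The flattening $(i|jab)$ has operator norm at most $Cd^{3/4}$, because $\sum_{\alpha\le m}\gamma_\alpha B_\alpha u\otimes B_\alpha$ is an orthogonal projection of $K(u,\cdot,\cdot,\cdot)$. The Schatten norm satisfies $\|X\|_4^2\le\|X\|\,|X|$. Hence the four flattenings $(ia|jb)$, $(ib|ja)$, $(i|jab)$ and $(iab|j)$ have Schatten 4-norm at most $C\eta d$.

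For rectangular matrices $X_a$, Wick's formula and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_ag_aX_a\Big\|_4^4\le2\Big|\sum_aX_aX_a^\top\Big|^2+2\Big|\sum_aX_a^\top X_a\Big|^2 .$$
We apply this twice, following Haagerup & Pisier (1993). For an independent copy $g'$, it bounds $(\mathbb E\|\tilde K_{gg'^\top}\|_4^4)^{1/4}$ by $C$ times the largest of those four norms. Also,
$$\tilde K_{gg^\top}-\tilde K_I=\mathbb E_{g'}\tilde K_{(g+g')(g-g')^\top},$$
where $g+g'$ and $g-g'$ are independent, and $\|\tilde K_I\|\le C\sqrt d+2m\kappa$. Jensen's inequality gives $\mathbb E\|\tilde K_{gg^\top}\|\le C\eta d$. □

Let $\mathcal G$ be the set of frames satisfying (a)–(c). On $\mathcal G$, let $E=[V,E_1,\dots,E_m]$ be the Gram–Schmidt orthonormalization of the matrix in (b), and put $\Pi=I-EE^\top$. For $a,b\in\mathbb R^{r+k}$ and *arbitrary* $z\in\mathbb R^d$, part (c) gives
$$K(Va,Vb,z,\cdot)=\sum_{\alpha\le m}\gamma_\alpha E_\alpha(ab^\top+ba^\top)E_\alpha^\top z+O(\eta|a||b||z|). \tag{7}$$
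Because $K$ is fully symmetric, (7) applies whichever two arguments lie in $\mathcal V$.

## B The threshold and the linear flow

**Theorem B.1 (Sharp threshold).** *In the setting of Section 2, let $\gamma_c$ be given by (5).*

*(i) If $\gamma<\gamma_c$, then (6) holds in probability.*

*(ii) If $\gamma>\gamma_c$, there are a time $T=\Theta(\log d)$ and a unit vector $y$ in the range of $W(T)$ such that $\|M(T)\|\to0$ and $|V^\top y|\to0$ in probability.*

Put $q=1/(1+\beta)$. Feature $i$ has formation time $s_i=L/(2\lambda_i)$ and expression time $t_i=s_i/q$. Appendix D proves (ii), and proves (i) when $\gamma\ge q$. Appendix E proves (i) when $\gamma<q$.

Call $y(t)$ a *column* if $\dot y=(M_\star+J_t)y$ and $y(0)\in\operatorname{span}U_0$. If $Y$ consists of $k$ independent columns, differentiation verifies the usual Riccati representation
$$M=YN^{-1}Y^\top,\qquad N(t)=\varepsilon^{-1}Y(0)^\top Y(0)+2\int_0^tY^\top Y\,ds. \tag{8}$$

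Let $G$ be $M_\star$ or $H_\star$, with eigenpairs $(\mu_i,e_i)$ in decreasing order. Since $G$ is independent of $U_0$, the matrix $\sqrt d\,(e_i^\top U_0)_{i\le k}$ converges in law to a Gaussian matrix. We may thus assume that its singular values lie in $[1/C,C]$. Choose an orthonormal basis of $\operatorname{span}U_0$ with $u_l\perp e_1,\dots,e_{l-1}$ and $\zeta_l=\sqrt d\,e_l^\top u_l\in[1/C,C]$.

We may also assume $|M_\star U_0|\le Cd^{-1/2}$, and then $|H_\star U_0|\le Cd^{-1/2}$ by Theorem A.2(a). If $\Pi'$ projects onto a span of eigenvectors with eigenvalues at most $\mu$, where $\mu\ge c$, integration gives
$$|(e^{tG}-I)\Pi'U_0|\le Cd^{-1/2}e^{\mu t}. \tag{9}$$

For $\mu_i>0$ define
$$n_i(t)=1+d^{-1/2}e^{\mu_it},\qquad h_i(t)=d^{-1/2}e^{\mu_it}/n_i(t).$$
Fix $l\le k$ with $\mu_l\ge c$, and define orthogonal projectors $\Pi_i$ as follows. If $G=M_\star$, they project onto $v_1,\dots,v_r$ and onto $\ker M_\star$, and we set $h_{r+1}=1$. If $G=H_\star$, they project onto $e_1,\dots,e_{l-1}$ and, for $i=l$, onto the orthogonal complement of these vectors. The next lemma adapts the method of Levinson (1948).

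**Lemma B.2 (Perturbed columns).** *Let $\tau\le T$, $\theta\le d^{-c}$ and $[y]=\sup_{[0,\tau]}|y|/n_l$. Suppose that every column satisfies $|\Pi_i(\dot y-Gy)|\le\theta[y]h_in_l$ on $[0,\tau]$ for all $i$. Then some column $y_l$ satisfies*
$$|y_l-e^{tG}u_l|\le C\theta L\,n_l\quad\text{on }[0,\tau].$$
*If $G=M_\star$, it also satisfies $|v_i^\top y_l|\le Ch_in_l$ for $i\le r$.*

*Proof.* By counting dimensions, there is a nonzero column with $y(0)=\sum_{p\le l}b_pu_p$ and $y(\tau)\perp e_1,\dots,e_{l-1}$. The function $e^{-\mu_it}h_in_l$ is nonincreasing for $i<l$ and nondecreasing for $i\ge l$. Integrate the components $i<l$ backward from $\tau$ and the others forward from $0$. This gives
$$|\Pi_iy(t)-\mathbf 1_{i\ge l}\,e^{tG}\Pi_iy(0)|\le C\theta L[y]h_in_l .$$
At $t=0$, the inequalities with $i<l$ form a triangular system, which yields $|b_p|\le C\theta L[y]$ for $p<l$. By (9), $y=b_le^{tG}u_l+O(\theta L[y]n_l)$, and so $[y]\le C|b_l|$. Normalize $b_l=1$. The last claim follows from the display, since $d^{-1/2}e^{\lambda_it}\le h_in_l$ for $l\le i\le r$. □

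With the data of $G=M_\star$, define $\bar y_l=u_l+\zeta_ld^{-1/2}e^{\lambda_lt}v_l$. We say that the flow has the *Gaussian profile* on an interval if it has columns with $|y_l-\bar y_l|\le d^{-c}n_l$ there, for all $l\le k$. The Gaussian flow has this profile by (9), because $d^{-1/2}e^{\mu t}\le d^{-c}n_l$ for any fixed $\mu<\lambda_l$.

The $\bar y_l$ are asymptotically orthogonal and have norms comparable to $n_l$. Under the profile, $Y^\top Y=(1+o(1))\operatorname{diag}(|\bar y_l|^2)$ as quadratic forms, uniformly in time. Then (8) gives $N=(1+o(1))\operatorname{diag}(N_l)$ and
$$P=\sum_l\frac{\bar y_l\bar y_l^\top}{|\bar y_l|^2}+o(1),\qquad M=\sum_l\frac{\bar y_l\bar y_l^\top}{N_l}+o(1),\qquad N_l=\varepsilon^{-1}+2\int_0^t|\bar y_l|^2ds. \tag{10}$$
The profile therefore implies (6) on the interval where it holds.

## C Stability of the leading teacher subspace

Let $V_k=[v_1,\dots,v_k]$, $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, $P_k=V_kV_k^\top$ and $M_k=V_k\Lambda_kV_k^\top$.

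**Lemma C.1 (Stability for all later times).**

*(a) Suppose $\gamma\lambda_1<\lambda_k$, $\|M(T)\|\le\lambda_1$ and $P(T)=P_k+o(1)$. Then for all $t\ge T$, $M(t)$ is bounded and $\|P(t)-P_k\|\le C(\|P(T)-P_k\|+d^{-1/2})$.*

*(b) Suppose $\gamma<1$ and $M(T)=M_k+o(1)$. Then $M(t)=M_k+o(1)$ and $P(t)=P_k+o(1)$ uniformly for $t\ge T$.*

*Proof.* Write $W=(V_k+Z)A$ with $V_k^\top Z=0$, and put $S=AA^\top$. While $S$ is bounded and $Z$ is small,
$$\dot A=\big(\Lambda_k-S+O(|Z|+d^{-1/2})\big)A,\qquad \dot Z=(I-P_k-ZV_k^\top)(M_\star+J_t)(V_k+Z).$$
The first equation keeps $\|S\|\le2\lambda_1$. By Theorem A.2(a) and (7), the second becomes
$$\dot Z=\mathcal M_SZ+O(\eta|Z|+|Z|^2+d^{-1/2}).$$
The linear map $\mathcal M_S$ acts on the top $k\times k$ block $X$ of each $E_\alpha^\top Z$ by
$$X\mapsto\gamma_\alpha\big[(\Lambda_k-S)X-SX^\top-\operatorname{tr}(SX)I\big]-X\Lambda_k .$$
It multiplies each remaining coordinate of $Z$ by a number at most $\lambda_{k+1}-\lambda_k<0$.

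Call $S$ *critical* if it is diagonal with $S_{ii}\in\{0,\lambda_i\}$. For critical $S$, an off-diagonal pair $(X_{il},X_{li})$ evolves by the matrix
$$\begin{pmatrix}\gamma_\alpha(\lambda_i-S_{ii})-\lambda_l&-\gamma_\alpha S_{ii}\\-\gamma_\alpha S_{ll}&\gamma_\alpha(\lambda_l-S_{ll})-\lambda_i\end{pmatrix}.$$
If both amplitudes are positive, its trace is negative and its determinant is $(1-\gamma_\alpha^2)\lambda_i\lambda_l>0$. Otherwise it is triangular, with negative diagonal under (a). The entries $X_{ii}$ with $S_{ii}>0$ evolve by $-((1+\gamma_\alpha)I+\gamma_\alpha\mathbf{11}^\top)\operatorname{diag}(\lambda_i)$, which is stable. The other diagonal entries are driven by these and decay at rate $(1-\gamma_\alpha)\lambda_i$.

Thus $\mathcal M_S$ is a direct sum of blocks from a compact family of stable matrices. This holds for every critical $S$ under (a), and for $S=\Lambda_k$ under (b). It therefore contracts at a uniform rate in a norm uniformly equivalent to $|\cdot|$. The contraction survives the error $O(\eta|Z|)$ and persists in a fixed small neighborhood of $S$.

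For (b), the linearized amplitude equation at $\Lambda_k$ is $\dot{\delta S}=-\Lambda_k\delta S-\delta S\Lambda_k+O(|Z|+d^{-1/2})$. Together with the equation for $Z$, this is a stable triangular system with vanishing initial value and forcing, which proves the claim.

For (a), take the neighborhoods disjoint and stop the flow if $|Z|$ reaches a small constant. The equation $(\Lambda_k-S)A=0$ holds only at critical $S$. Outside the neighborhoods we therefore have $|\dot W|\ge|\dot A|\ge c$. Since $4\int_T^\infty|\dot W|^2\le\mathcal L(W(T))\le C$, the total time spent outside them is bounded. Since $|\dot S|\le C$, so is the number of passages from one neighborhood to another. These periods and changes of norm cost a bounded factor. Hence $|Z(t)|\le C(|Z(T)|+d^{-1/2})$, and the flow is never stopped. □

If the Gaussian profile holds up to some $T>t_k$, then (10) gives $M(T)=M_k+o(1)$. Lemma C.1(b), applied to both flows, then yields (6). To prove Theorem B.1(i), it remains only to establish the profile on such an interval.

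## D Learning before the first feature is expressed

In this appendix we apply Lemma B.2 with $G=H_\star$, so that $\dot y-Gy=-\frac12K_My$.

**Lemma D.1 (Weak early feedback).** *Let $\beta>0$ and $T<t_1$. Then $|W|\le d^{-c}$ on $[0,T]$. The hypothesis of Lemma B.2 holds there for every $l\le k$ with $\mu_l\ge\max(c,\gamma\lambda_1-C\eta)$.*

*Proof.* Choose $c$ with $\sqrt\varepsilon(1+d^{-1/2}e^{\lambda_1T})\le d^{-2c}$. While $|W|\le d^{-c}$, Theorem A.2 gives
$$M_\star+J_t\preceq(\lambda_1+C\eta)I,\qquad J_t\preceq(\gamma\lambda_1+C\eta)I,\qquad\|J_tV\|\le C(d^{-1/2}+d^{-c}|QW|).$$
The term $-WW^\top W$ in (1) cannot increase the norm of any orthogonal projection of $W$. Let $W_0$ be the projection of $W$ onto $v_{r+1},\dots,v_{r+k}$, and put $W_1=W-W_0$. Then
$$\tfrac d{dt}|W_1|\le(\lambda_1+C\eta)|W_1|+Cd^{-1/2}|W_0|,\qquad\tfrac d{dt}|W_0|\le\eta|W| .$$
The sum $|W_1|+d^{\eta-1/2}|W_0|$ grows at rate at most $\lambda_1+C\eta$, so $|W_1|\le d^{C\eta}\sqrt{\varepsilon/d}\,e^{\lambda_1t}$. The second inequality then gives $|W|\le d^{C\eta-2c}$, which proves the first claim.

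Similarly, $|QW|\le d^{C\eta-1/2}e^{\gamma\lambda_1t}$. Since also $|QW|\le1$, we have $d^{-1/2}+|QW|\le d^{C\eta}h_l$. A column satisfies $Qy(0)=0$ and
$$\tfrac d{dt}|Qy|\le(\gamma\lambda_1+C\eta)|Qy|+d^{C\eta}[y]h_ln_l .$$
Because $h_ln_l=d^{-1/2}e^{\mu_lt}$, this gives $|Qy|\le d^{C\eta}[y]h_ln_l$. Therefore
$$|K_My|\le C|W|\big((d^{-1/2}+|QW|)|y|+|Qy|\big)\le d^{C\eta-c}[y]h_ln_l .$$
Finally, $h_l\le h_i$ for $i\le l$. □

*Proof of Theorem B.1(ii).* Here $q<\gamma\le1$, so $\beta>0$ and we can choose $T$ with $L/(2\gamma\lambda_1)<T<t_1$. Lemma D.1 gives $M(T)\to0$. Let $l\le k$ be the first index with $\lambda_l<\gamma\lambda_1$, and fix $\mu\in(\lambda_l,\gamma\lambda_1)$. By (3), $\mu_l\ge\gamma\lambda_1-C\eta$. For $p\le l$, Lemmas B.2 and D.1 place the vectors
$$e^{TH_\star}u_p/n_p(T)+o(1)$$
in the student subspace, and $n_p(T)\ge d^c$.

These vectors are bounded. Their coordinates along $e_1,\dots,e_l$ form, up to $o(1)$, a triangular matrix with diagonal $\zeta_p$, so they are uniformly linearly independent. By (9), their components in the spectral subspace of $H_\star$ below $\mu$ tend to zero. Each $v_i$ with $l\le i\le r+k$ lies in that subspace up to $o(1)$, because $|H_\star v_i-\lambda_iv_i|\le Cd^{-1/2}$.

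The span of the $l$ vectors contains a unit vector $y\perp v_1,\dots,v_{l-1}$, and it satisfies $|V^\top y|\to0$. By (3), $y$ also lies within $C\eta$ of the span of the echoes. □

*Proof of Theorem B.1(i) for $\gamma\ge q$.* Here $q\le\gamma<\lambda_k/\lambda_1$, so $\beta>0$ and we can choose $s_k<T<t_1$. By (3), the top $k$ eigenvalues of $H_\star$ are separated from each other and from the rest. Hence $\mu_l=\lambda_l+O(d^{-1/2})$ and $e_l=v_l+O(d^{-1/2})$ for $l\le k$. Theorem A.2(a) and $|H_\star U_0|\le Cd^{-1/2}$ give
$$\mu_le_l^\top U_0=e_l^\top H_\star U_0=\lambda_lv_l^\top U_0+O(1/d).$$
The quantities $u_l,\zeta_l$ for $H_\star$ and for $M_\star$ thus agree to $O(d^{-1/2})$. By (9), $e^{tH_\star}u_l=\bar y_l+O(d^{-c}n_l)$ on any horizon of order $L$.

Lemmas B.2 and D.1 now give the Gaussian profile on $[0,T]$, and in particular $\|P(T)-P_k\|\le d^{-c}$. By Lemma C.1(a) and Theorem A.2(a), $\|K_MP\|\le Cd^{-c}$ for all $t\ge T$. At these times $h_l\ge1/2$. The hypothesis of Lemma B.2 therefore holds up to a horizon beyond $t_k$, and so does the profile. □

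## E Reflecting one feature at a time

Assume $\gamma<q$ and fix $t_k<T<t_{k+1}$, where $t_{r+1}=\infty$. We now use $G=M_\star$ and $\theta=d^{-c_1}$, with $c_1\le1/8$ specified at the end, independently of $\eta$. Let $\tau\le T$ be the largest time up to which every $y$ in the student subspace satisfies
$$|J_ty|\le\theta|y|,\qquad|v_i^\top J_ty|\le\theta h_i|y|\quad(i\le r). \tag{11}$$
Theorem A.2(a) gives $\tau>0$, and Lemma B.2 gives the Gaussian profile on $[0,\tau]$. We will show that (11) holds there with $\theta/2$, which forces $\tau=T$.

Normalize the columns as $\hat y_l=y_l/n_l$. Put $z_l=Q\hat y_l$ and $\nu=\operatorname{diag}(\nu_l)$, where $\nu_l=\dot n_l/n_l$. By (8), $M=\hat YS\hat Y^\top$ with $S_{lp}=n_l(N^{-1})_{lp}n_p$, and
$$\dot{\hat Y}=(M_\star+J)\hat Y-\hat Y\nu,\qquad J=\tfrac12K_{M_\star-\hat YS\hat Y^\top}. \tag{12}$$
Also $\dot S=\nu S+S\nu-2S\hat Y^\top\hat YS$. The pair $(\hat Y,S)$ is bounded, so each of its time derivatives is bounded by a constant. Define
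$$w_l=\min(1,d^{-\beta/2}n_l)^q,\qquad w_*=d^{-(1-q)/2},\qquad\phi_i=d^{-1/2}e^{q\lambda_it},$$
$$\chi(t)=d^{-1/2}+\sup_{s\le t}\max_lw_l(s)|z_l(s)| .$$
Then $w_*\le w_l\le1$, and $w_l/n_l^q$ is nonincreasing. Lemma B.2 and (10) give
$$|z_l|\le C\theta L,\qquad|v_i^\top\hat y_l|\le Ch_i,\qquad|S_{lp}|\le Cw_lw_p .$$

Fix $i\le r$. Let $\sigma$ reverse the signs of the coordinates in the frame $E$ that belong to $v_i$ and to its echoes.

**Lemma E.1 (Reflected trajectory).** *Outside an event of probability $o(1)$, there is a curve $\hat Y'$ on $[0,\tau]$ with $E^\top\hat Y'=\sigma E^\top\hat Y$ and $\Pi\hat Y'(0)=0$ that solves (12), with the same $S$, up to an error at most $\xi=d^{C\eta-1/2}$. The vectors $z'_l=Q\hat y'_l$ satisfy $|z_l'|\le\eta$ and $w_l|z_l'|\le d^{C\eta}\chi$.*

*Proof.* Call a curve $(A,S)$ on $[0,t]$ admissible if it obeys the same bounds as $(E^\top\hat Y,S)$ on derivatives of order $0,\dots,p$, and its echo coordinates are at most $C\theta L$. Here $p>1/\eta$ is a fixed integer. This class is deterministic and invariant under $A\mapsto\sigma A$. For an admissible curve and $V\in\mathcal G$, set $\hat Y=EA+\Pi X$, where
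$$\dot X=\Pi J\hat Y-X\nu,\qquad X(0)=0,$$
and $J$ is defined by (12). Put $F(A,S,V)=E^\top(M_\star+J)\hat Y$.

*Stability.* When $Q\hat Y=0$, we have $|\Pi J\hat Y|\le Cd^{-1/2}$. Each term linear in $Q\hat Y$ has two arguments of $K$ in $\mathcal V$, and $\Pi$ annihilates the main term of (7). So $\Pi J\hat Y$ is $C\eta$-Lipschitz in $Q\hat Y$ while $|Q\hat Y|\le\eta$. Gronwall's inequality gives $|X|\le d^{C\eta}\theta$, so this region is never left. The map $V\mapsto E$ is $O_\eta(1)$-Lipschitz on $\mathcal G$, by Theorem A.2(b) and the bound on $\|B_\alpha\|$. A second use of Gronwall's inequality shows that $F$ is $d^{C\eta}$-Lipschitz in $V\in\mathcal G$ and in the curve, with the supremum norm. It is also $C$-Lipschitz in time.

*Symmetry.* Let $V'$ be $V$ with $v_i$ reversed. This operation preserves $\mathcal G$, $M_\star$ and $\Pi$, and replaces $E$ by $E\sigma$. Hence
$$F(\sigma A,S,V')=\sigma F(A,S,V).$$

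*Concentration.* An $\ell$-Lipschitz function of a uniform frame deviates from its mean by more than $s$ with probability at most $2e^{-cds^2/\ell^2}$ (Meckes, 2019, Chapter 5). Fix a curve and a time, and extend each entry of $F(\sigma A,S,\cdot)$ from $\mathcal G$ with the same Lipschitz constant. Since $V$ and $V'$ are both uniform,
$$|F(\sigma A,S,V)-\sigma F(A,S,V)|\le d^{C\eta-1/2} \tag{13}$$
holds on $\mathcal G$ except with probability $O_\eta(e^{-cd^{2\eta}})$.

Approximating by rounded Taylor polynomials on intervals of length of order $d^{-1/p}$ shows that the admissible curves have a $1/d$-net of logarithmic size $O_\eta(d^{1/p}L^2)\le d^\eta$. Take a union bound over end times in a grid of mesh $1/d$ and over the corresponding nets. By the Lipschitz bounds, (13) then holds for all admissible curves and times simultaneously.

In particular, (13) holds for the true curve $A=E^\top\hat Y$, which satisfies $\dot A=F(A,S,V)-A\nu$. Let $\hat Y'$ be the curve built from $(\sigma A,S)$. Its $\Pi$-component solves (12) exactly, and its $E$-component does so up to $\xi$. Finally, $|S_{lp}|\le Cw_lw_p$ and the monotonicity of $w_l/n_l$ give
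$$\tfrac d{dt}\big(w_l|\Pi\hat y_l'|\big)\le Cd^{-1/2}+C\eta\max_pw_p|z_p'| .$$
Since $|z'_p|\le|z_p|+|\Pi\hat y_p'|$, Gronwall's inequality proves the weighted bound. □

**Lemma E.2 (Bounds for one feature).** *For $t\le\tau$ and $l\le k$,*
$$w_l\Big(\sum_\alpha(E_\alpha^\top z_l)_i^2\Big)^{1/2}\le d^{C\eta}\big[d^{-1/2}(1+w_*e^{\gamma\lambda_it})+\chi\phi_i\big], \tag{14}$$
$$|v_i^\top J\hat y_l|\le d^{C\eta}\big[d^{-1/2}+\chi\phi_i/w_*\big]. \tag{15}$$

*Proof.* Fix the time $t_*$ at which the bounds are wanted and work on $[0,t_*]$. Let $\chi'=d^{C\eta}\chi(t_*)\le d^{-c_1/2}$ bound $d^{-1/2}$, $w_l|z_l|$ and $w_l|z'_l|$ there. Write
$$\Delta_l=\hat y_l-\hat y'_l=2a_lv_i+D_l,\qquad a_l=v_i^\top\hat y_l,\qquad D_l=z_l-z'_l .$$
Each vector $E_\alpha^\top D_l$ vanishes outside row $i$, where it equals $2(E_\alpha^\top z_l)_i$. Put $\mathsf a=\max_lw_l|a_l|$ and $\mathsf D=\max_lw_l|D_l|$.

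Let tildes denote averages over the two trajectories, so that $v_i^\top\tilde y_l=0$. We have the exact identity
$$J\hat y_l-J'\hat y'_l=\tilde J\Delta_l-\sum_{p,p'}S_{pp'}K(\Delta_p,\tilde y_{p'},\tilde y_l,\cdot). \tag{16}$$
Theorem A.2(a) gives
$$|\tilde Jv_i|\le C\chi',\qquad w_{p'}|K(v_i,\tilde y_{p'},\tilde y_l,\cdot)|\le C\chi'/w_l .$$
The echo coordinates of $D_l$ lie in row $i$, so (7) gives
$$D_l^\top\tilde JD_l\le(\gamma\lambda_i+C\eta)|D_l|^2,\qquad|K(D_p,\tilde y_{p'},\tilde y_l,\cdot)|\le C\eta|D_p| .$$
The first of these uses $S\succeq0$, and the second uses $v_i^\top\tilde y_l=0$.

The $v_i$-coordinates of the two trajectories are opposite, so (12) implies $v_i^\top(J\hat y_l+J'\hat y_l')=O(\xi)$. Projecting (16) onto $v_i$ and onto $D_l$ therefore gives
$$|v_i^\top J\hat y_l|\le\xi+C(\chi'/w_l)(\mathsf a+\mathsf D), \tag{17}$$
$$\tfrac d{dt}|D_l|\le(\gamma\lambda_i+C\eta-\nu_l)|D_l|+\xi+C\eta\mathsf D+C(\chi'/w_l)\mathsf a,\qquad D_l(0)=0. \tag{18}$$

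*Bound on $\mathsf D$.* Apart from a factor $e^{C\eta(t-s)}$, the propagator of $w_l|D_l|$ in (18) is
$$\Gamma(t,s)=e^{\gamma\lambda_i(t-s)}\frac{w_l(t)n_l(s)}{w_l(s)n_l(t)}\le e^{\gamma\lambda_i(t-s)} .$$
The function $s\mapsto\Gamma(t,s)w_l(s)$ is convex. Its values at $s=0$ and $s=t$ bound it by $1+2w_*e^{\gamma\lambda_it}$. For $\psi=d^{-1/2}(1+w_*e^{\gamma\lambda_it})+\chi'\phi_i$, these two bounds and $\gamma<q$ give
$$\Gamma(t,s)w_l(s)\psi(s)\le C\psi(t),\qquad\Gamma(t,s)\chi'\phi_i(s)\le\psi(t),\qquad\psi\le3\phi_i .$$
Let $b=\sup_{[0,t_*]}\mathsf a/\phi_i$. Integrating (18) and applying Gronwall's inequality to $e^{-C\eta t}\mathsf D/\psi$ yields $\mathsf D\le d^{C\eta}(1+b)\psi$.

*Bound on $b$.* If $l\ge i$ or $t\le s_l$, then $n_l\le2n_i$. In that case
$$w_l|a_l|\le Cw_lh_i\le C(d^{-\beta/2}n_lh_i)^q\le C\phi_i .$$
Otherwise, integrate $\dot a_l=(\lambda_i-\nu_l)a_l+v_i^\top J\hat y_l$ from $s_l$. The propagator of $w_la_l/\phi_i$ is at most $(e^{\lambda_i(t-s)}n_l(s)/n_l(t))^{1-q}\le2$, because $\lambda_i<\lambda_l$. By (17), its forcing is at most $d^{C\eta}(1+\chi'b)$. Thus $b\le d^{C\eta}(1+\chi'b)$, and hence $b\le d^{C\eta}$.

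The bound on $\mathsf D$ now gives (14), and (17) gives (15). □

*Proof of Theorem B.1(i) for $\gamma<q$.* Call column $l$ expressed if $t\ge t_l$. Set $\omega_l=\sqrt{\lambda_l}/\zeta_l$ for expressed columns and $\omega_l=\eta w_l$ for the others. Put $\mathcal E^2=\sum_l\omega_l^2|z_l|^2$. The $k$ jumps of $\mathcal E$ each cost a factor at most $C/\eta$. Between them,
$$\mathcal E\dot{\mathcal E}\le-\sum_{l\text{ expressed}}\nu_l\omega_l^2|z_l|^2+\sum_l\omega_l^2z_l^\top J\hat y_l . \tag{19}$$

At every fixed $t/L>0$ other than the values $t_l/L$, the profile and (10) give the following limits.

- For expressed $l$: $\hat y_l-\zeta_lv_l\to0$, $\nu_l\to\lambda_l$ and $S_{lp}-\omega_l^2\delta_{lp}\to0$.
- For the other columns: $|S_{lp}|/w_l\le Cn_l/(w_l\sqrt{\varepsilon^{-1}+t})\to0$.
- The matrix $R=\Lambda-V^\top MV$ tends to $\operatorname{diag}(\lambda_i\mathbf 1_{t<t_i})$.

Let $\rho(t)$ bound these errors, including factors that depend on $\eta$. By dominated convergence, $\int_0^\tau\rho=o(L)$.

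Write $p_l=VV^\top\hat y_l$ and $\Theta=\sum_{l,l'}S_{ll'}(z_lp_{l'}^\top+p_{l'}z_l^\top)$, the part of $M$ linear in the $z_l$. The last sum in (19) equals
$$\tfrac12\sum_l\omega_l^2z_l^\top K_{VRV^\top}z_l-\tfrac12\sum_l\omega_l^2z_l^\top K_\Theta\,p_l+O(d^{-1/2}\mathcal E+\eta\mathcal E^2). \tag{20}$$
Let $\Theta_1=\sum_{l\text{ expressed}}\omega_l^2(z_lp_l^\top+p_lz_l^\top)$, so that $|\Theta-\Theta_1|\le C\rho\mathcal E$. Up to $C(\eta+\rho)\mathcal E^2$, the second term of (20) is $-\frac14\langle\Theta_1,K_{\Theta_1}\rangle$. Since $\operatorname{Var}(x^\top\Theta_1x)\ge0$,
$$-\tfrac14\langle\Theta_1,K_{\Theta_1}\rangle\le\tfrac12|\Theta_1|^2\le\sum_{l\text{ expressed}}\nu_l\omega_l^2|z_l|^2+C\rho\mathcal E^2 .$$
The damping term in (19) cancels this sum.

By (7), the first term of (20) is at most $C(\eta+\rho)\mathcal E^2$ plus $C\sum_{l,\alpha}\omega_l^2(E_\alpha^\top z_l)_i^2$ for each $i\le r$ with $t<t_i$. We bound each such sum by $\mathcal E^2$, or by $C\mathcal E$ times the right side of (14), whichever is smaller. With $\mathcal E^*=d^{-1/2}+\sup_{s\le t}\mathcal E$, we have $\chi\le C\mathcal E^*/\eta$ and
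$$\dot{\mathcal E}\le C\Big(\eta+\rho+\sum_{i\le r:\,t<t_i}\min(1,d^{C\eta}\phi_i)\Big)\mathcal E^*+d^{C\eta-1/2}\big(1+w_*d^{\gamma/2q}\big).$$
Since $\phi_i=e^{-q\lambda_i(t_i-t)}$, the coefficient of $\mathcal E^*$ has integral at most $C\eta L$. Gronwall's inequality gives
$$\max_l|z_l|\le\chi/w_*\le d^{C\eta}\big(d^{-q/2}+d^{-(1-\gamma/q)/2}\big). \tag{21}$$

It remains to improve (11). The crude estimate $\frac d{dt}|Q\hat Y|\le C(|Q\hat Y|+d^{-1/2})$ gives $|Q\hat Y|\le d^{-3/8}$ for $t\le c_0L$, where $c_0>0$ does not depend on $c_1$ or $\eta$. Choose
$$2c_1=\min\{1/4,\ c_0\lambda_r,\ q/2,\ (1-\gamma/q)/2\}.$$
By (21), $|J\hat y_l|\le C(d^{-1/2}+|Q\hat Y|)\le d^{C\eta-2c_1}$. We claim that also $|v_i^\top J\hat y_l|\le d^{C\eta-2c_1}h_i$.

- For $t\ge s_i$, this follows from $h_i\ge1/2$.
- For $t\le c_0L$, Theorem A.2(a) gives $|v_i^\top J\hat y_l|\le C(d^{-1/2}+|Q\hat Y|)^2\le Cd^{-1/4}h_i$.
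- For $c_0L\le t\le s_i$, we have $\phi_i\le2h_i$ and $d^{-1/2}\le2d^{-c_0\lambda_r}h_i$. The claim follows from (15) and (21).

The $\hat y_l$ form a uniformly well-conditioned basis of the student subspace. For small $\eta$ and large $d$, (11) therefore holds with $\theta/2$, and $\tau=T$. The Gaussian profile holds beyond $t_k$, and Lemma C.1(b) completes the proof. □
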